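# Orders remember about 0.63 conditionals per variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent hears some mutually consistent conditionals, one at a time. Can it end up believing all of them if its only memory is its plausibility order? Starting from ignorance, natural revision guarantees this for two conditionals. With at least three variables, no revision guarantees it for three if it follows minimal change, conditional preservation or the naive treatment of indifferent models. Without these principles, the maximum over $n$ propositional variables is $\lfloor n\log_3 2+1.419\ldots+o(1)\rfloor$. A revision that meets the AGM requirement on plain formulae attains it. The result comes from a count that holds for arbitrary belief states: for large $k\le n$, the least number of states that guarantees $k$ conditionals is $((1+o(1))\,3^{k-1}/2.985\ldots)^{2^n}$.

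## 1 Introduction

Ada needed a signature, and the professor was somewhere on campus: in the office, the laboratory, the library, the cafeteria or the garden. Ada was new there. She asked where to look.

"If she is not in the laboratory, she is in the office or the library," said the porter.

"If she is not in the office, she is in the laboratory or the cafeteria," said a student.

"If it is either the laboratory or the garden, it is the garden," said the gardener.

All three may be right about what is most likely. The order office, cafeteria, garden, laboratory, library agrees with each of them.

If they are right, the cafeteria is more likely than the library. Office aside, the most likely place is the laboratory or the cafeteria, and it is not the laboratory since the garden beats it.

Yet the gardener mentioned neither the cafeteria nor the library. Had he preferred the garden to the office instead, the conclusion would have been the opposite. Ada cannot settle the comparison after two hints and then leave it alone. She has to remember something of the hints themselves.

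Many forms of iterated revision give her only one place to remember it: her current order of likeliness.

For plain formulae, that is enough. Lexicographic revision believes every formula of a consistent sequence, however long. This property is called recalcitrance [NPP03].

Liberatore [Lib23] extends recalcitrance to pairs of conditionals. Natural revision has it when starting from total ignorance, but not from every order. Line-down revision lacks it even from ignorance. These results concern two specific mechanisms, and another might do better. **How many consistent conditionals can any revision guarantee to keep?**

The answer is two for a revision that follows even one of the principles of natural revision, as formalized below, on at least three variables. Natural revision is therefore as recalcitrant as its principles allow.

Without the principles, the answer depends on the number $n$ of variables. Starting from ignorance, it is

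$$\lfloor n\log_3 2+\beta+o(1)\rfloor,\qquad \log_3 2=0.6309\ldots,\qquad \beta=1.419\ldots$$

No revision keeps more, and one keeps this many. The formula is asymptotic, but it is exact without the $o(1)$ for all $n$ outside a set of density zero.

The result is derived from the amount of memory that recalcitrance takes in any representation of beliefs. A model may verify a conditional, falsify it or be indifferent to it. Storing the first $k-1$ conditionals in full takes $3^{k-1}$ values per model. For large $k\le n$, the best possible memory saves a factor that tends to $2.985\ldots$, just short of one whole conditional.

Section 2 fixes the notation. Section 3 shows where the principles stop. Section 4 explains what must be remembered and what may be forgotten, and Section 5 applies this to orders. Sections 6 and 7 discuss related work and open issues. The formal statements and proofs are in the appendixes: the principles in Appendix A, the constant in Appendix B, the lower and upper bounds on memory in Appendixes C and D, and the results on orders in Appendix E.

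## 2 Preliminaries: orders, conditionals and states

The language is propositional, with $n$ variables and $N=2^n$ models. A formula stands for its set of models, and juxtaposition is intersection.

An *order* is a connected preorder on the models, where $w<u$ means that $w$ is more likely than $u$. It is written as the list of its equivalence classes, most likely first. Empty classes are dropped. The *flat* order has one class. The minimal models of $A$ are $\min(A)$.

The conditional $P>A$ is *verified* by the models of $PA$ and *falsified* by those of $P\neg A$. The models of $\neg P$ are *indifferent*. A conditional is identified with this partition, so there are $3^N$ of them. The one verified by $V$ and falsified by $F$ is also written $\langle V,F\rangle$, without braces around single models. A plain formula $A$ is the conditional $\mathsf{true}>A$.

An order *satisfies* $P>A$ if $\min(P)\subseteq A$. Equivalently, every falsifying model is strictly greater than some verifying model. A sequence of conditionals is *consistent* if some order satisfies them all.

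A *revision* turns an order and a conditional into an order. A *revision system* does the same on arbitrary states, each carrying an order and possibly more information. Either one *keeps $k$* if, from its initial state, it ends up satisfying all of every consistent sequence of at most $k$ conditionals. Revisions start from the flat order unless stated otherwise.

## 3 The principles stop at two

Natural revision keeps two [Lib23, Theorem 9]. It obeys three rules, each expressing one of its principles.

- **Minimal change.** An order that already satisfies the conditional does not change.
- **Conditional preservation.** Two models of $\neg P$ compare as they did before.
- **Naivety.** A model of $\neg P$ and a model of $PA$ compare as they did before: unconfirmed situations are treated like confirmed ones.

On three or more variables, each rule alone prevents keeping three (Theorem 1).

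Minimal change fails because a conditional that is already believed leaves no trace, so nothing protects it later. Conditional preservation fails on Ada's story, where the library and the cafeteria are indifferent to the last hint and still have to be sorted by it. Naivety fails because it loses track of which models verified which conditional.

## 4 What to remember

### 4.1 Patterns

Given a sequence of conditionals, each model has a *pattern*: $+$ where it verifies, $-$ where it falsifies and $0$ where it is indifferent.

The critical moment for keeping $k$ comes after $k-1$ conditionals. Two sequences may share a state only if no last conditional is consistent with each and inconsistent with their union.

This restricts the falsifying models tightly. For the sequences used in the lower bound, the state and the number of falsifying models of each conditional determine those models (Lemma 3).

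### 4.2 Leading verifications

The verifying models are less constrained. A $+$ is *leading* if no $0$ comes before it.

| position | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| pattern | $+$ | $-$ | $+$ | $0$ | $+$ | $-$ |
| leading | yes | | yes | | no | |

Leading verifications can be forgotten: any of them may be recorded as $0$.

The reason lies in how consistent conditionals are satisfied. Some model verifies one of them and falsifies none. That conditional is satisfied by placing the model first, and the process continues with the others. If the record shows no such model, then a verification was forgotten. Being leading, it belongs to a model that also verifies the first remaining conditional. The process can go on with that one (Lemma 7).

### 4.3 No larger saving

Up to lower-order terms, this is the only saving.

Among the sequences of the lower bound, those that share a state split into few groups. Within a group, the patterns of each model differ only on leading verifications. The relation "comes before" may depend on the group, and may even be cyclic (Lemma 6). Cycles give no advantage in the limit (Lemma 5).

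The best use of leading verifications saves a factor

$$c=2\prod_{t\ge1}\left(1-2^{-t}\right)^{-(1-2^{-t})/2}=2.985\ldots$$

per model. For large $k\le n$, keeping $k$ takes $((1+o(1))\,3^{k-1}/c)^N$ states (Theorems 2 and 3).

Remembering only the implications $P\to A$ would take $2^{k-1}$ values per model. The base three measures the difference between $P>A$ and $P\to A$.

## 5 Orders as memory

There are about $(N/(e\ln2))^N$ orders. Keeping $k$ is therefore impossible once $3^{k-1}/c$ exceeds $N/(e\ln 2)$ by a fixed factor.

The converse needs more than a count. An order must satisfy the conditionals besides remembering them. The AGM postulates [AGM85] also prescribe its first class after a revision by a plain formula. These duties leave enough freedom: the threshold is the same with or without them (Theorem 4).

Starting from an arbitrary order lowers the threshold by at most one. In particular, recalcitrant revisions in the sense of Liberatore exist on all large alphabets. None of them meets the AGM requirement (Theorem 5).

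Rankings of models by numbers are subject to the same count. Satisfying $k$ consistent conditionals takes at most $k+1$ ranks. Guaranteeing them when they arrive one at a time, with the ranking as the only memory, takes more than $3^{k-2}$ available ranks when $n$ is large and $2\le k\le n$. This follows from Theorem 2, since $R$ ranks give at most $R^N$ states and $c<3$.

## 6 Related work

### 6.1 Liberatore, Natural revision is contingently-conditionalized revision, 2023

Recalcitrance on conditionals and the principle of naivety come from this article [Lib23], which adapts the former from Nayak, Pagnucco and Peppas [NPP03]. It tests two revisions on pairs of conditionals. The present results range over all revisions and over longer sequences.

### 6.2 Kern-Isberner, 1999, and Chandler and Booth, 2020

The first two rules of Section 3 are parts of the postulates CR2 and CR5 of Kern-Isberner [Ker99]. The third is part of the retention of the order within $P\to A$ proposed by Chandler and Booth [CB20]. Theorem 1 applies to every revision of orders that meets any of these postulates.

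### 6.3 Booth and Chandler, The irreducibility of iterated to single revision, 2017

Booth and Chandler argue by examples that a belief state is more than an order [BC17]. Others show that orders cannot represent every policy allowed by the Darwiche–Pearl postulates [APW19, SKPP22]. Here no policy is fixed. Only the goal is, and the results say how far orders can go toward it.

### 6.4 Pearl, System Z, 1990

Lemma 1 and the layered construction in Lemma 7 are the tolerance test of System Z [Pea90], which receives all conditionals together. The addition here is the rule for continuing when the needed verification has been forgotten.

### 6.5 Chakrabarti et al., Vertex ordering problems in directed graph streams, 2020

Topologically sorting a stream of edges on $N$ vertices takes $\Omega(N^2)$ bits in one pass [CGMV20, Theorem 2.1]. An edge is a conditional $\langle w,u\rangle$, so this already implies that no revision keeps arbitrarily many conditionals on a large alphabet.

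Their sequences have length of the order of $N^2$, while the threshold found here is logarithmic in $N$. Lemma 3 follows their plan of separating two inputs by a short continuation.

### 6.6 Borrowed techniques

The halving in Lemma 6 adapts the clique versus independent set protocol of Yannakakis [Yan91]. The weights in Lemma 5 and the random cover in Lemma 8 are instances of graph entropy and its duality [Kör73, CKL+90]. Hiding data in the current hypothesis, as in Appendix E, is a familiar coding trick in inductive inference. The needed forms are proved in full.

## 7 Conclusions

Natural revision does not keep three consistent conditionals, and neither does any revision that shares one of its three rules. Dropping the rules raises the limit to about $0.63$ conditionals per variable. Beyond that, there are too few orders.

The revision that reaches the limit uses the order as a code. It establishes where the limit is, and is not claimed to be efficient or a plausible way to change one's mind.

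Three questions remain open. The threshold from arbitrary initial orders is determined only within one. The threshold from the flat order is asymptotic, so small alphabets need a separate analysis. The uncontingent reading of $P>A$, where every model of $PA$ must precede every model of $P\neg A$, may have a different threshold.

## A Recalcitrance and the principles

**Definition 1.** A *revision system* comprises a set of states, an initial state, a function from states and conditionals to states, and an order for each state. It *keeps $k$* if, after every consistent sequence of at most $k$ conditionals from the initial state, its order satisfies the whole sequence.

A *revision* is a system whose states are the orders, each being its own order, and whose initial state is flat. It keeps $k$ *from every order* if it does so for every choice of initial state.

**Definition 2.** A revision is *AGM* if its result satisfies the new conditional whenever some order does, and the first class after revising by $\mathsf{true}>A$ is the previous $\min(A)$ whenever $A$ is consistent.

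Natural revision is AGM [Lib23, Theorems 1 and 6], with the convention that it changes nothing when $PA$ has no models.

**Lemma 1.** *If a set of conditionals is consistent and one of them has a falsifying model, then some model verifies one of them and falsifies none.*

*Proof.* In a satisfying order, take a minimal model among those not indifferent to all the conditionals. If it falsified one, a verifying model would be strictly smaller. ∎

Let $G(S)$ be the set of models that falsify no conditional of $S$. It contains the first class of every order satisfying $S$, so it is nonempty when $S$ is consistent.

**Lemma 2.** *Every consistent sequence $S$ of at most $k$ conditionals has a* witness list *of at most $k$ distinct models with the following property. For every $G'\subseteq G(S)$, an order satisfies $S$ if it begins with the models of $G'$, continues with the listed models outside $G'$, one per class in list order, and ends with all other models.*

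*Proof.* Fix an order satisfying $S$. Choose a minimal verifying model for each conditional that has a falsifying model, and list the chosen models in nondecreasing order.

A model falsifying a conditional is strictly greater than the model chosen for it. It is therefore later in the list or unlisted. It is also outside $G'$. Hence it comes after the chosen model in every order of the stated form. ∎

The lower bounds use sequences in which each conditional has two models of its own.

**Definition 3.** Fix distinct models $v_1,f_1,\dots,v_j,f_j$ and call the others *free*. A *history* is a sequence of $j$ conditionals where $v_i$ verifies the $i$-th, $f_i$ falsifies it, and both are indifferent to the rest. Each free model $w$ has an arbitrary pattern $(w_1,\dots,w_j)\in\{+,0,-\}^j$.

**Lemma 3.** *Suppose a system keeps $j+1$ and two histories $H,H'$ lead to the same state. Then neither of the following occurs.*

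1. *For some $i$, a free model $w$ falsifies the $i$-th conditional only in $H'$, and a free model $u$ falsifies it only in $H$.*
2. *For some $i\ne l$, two free models $w,u$, possibly equal, have no $-$ at $i$ or $l$ in either history, and*
$$w_i=+,\ w_l=0,\ u_l=0\ \text{ in } H,\qquad u_l=+,\ u_i=0,\ w_i=0\ \text{ in } H'.$$

*Proof.* It suffices to find a conditional $\delta$ consistent with $H$ and with $H'$, but not with both together. The system reaches the same order after $H,\delta$ and after $H',\delta$, and this order would have to satisfy all of them.

*Case 1.* Let $X=\{v_t: t\neq i\}$. Let $\delta$ be verified by $\{w,u\}$, indifferent on $X$ and falsified elsewhere. The order $[X,\{w\},\{v_i\},\text{rest}]$ satisfies $H,\delta$. Replacing $w$ with $u$ gives an order satisfying $H',\delta$.

In an order satisfying $\delta$, a minimal model outside $X$ is $w$ or $u$. It falsifies the $i$-th conditional of one history, which no model of $X$ verifies. That conditional is not satisfied.

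*Case 2.* Let $X=\{v_t:t\ne i,l\}$ and $Y=X\cup\{w,u\}$. Let $\delta$ be verified by $\{f_i,f_l\}$, indifferent on $Y$ and falsified elsewhere. The order $[X,\{w,u\},\{f_i\},\{v_l\},\text{rest}]$ satisfies $H,\delta$. Exchanging $i$ and $l$ gives an order satisfying $H',\delta$.

In an order satisfying $\delta$, a minimal model outside $Y$ is $f_i$ or $f_l$. The first falsifies the $i$-th conditional of $H'$, and the second the $l$-th of $H$. No model of $Y$ verifies either conditional, so one of them is not satisfied. ∎

**Theorem 1.** *Let $n\ge3$. A revision does not keep three if it has any one of the following properties:*

- *(a) it never changes an order that satisfies the new conditional;*
- *(b) revising by $P>A$ never changes the comparison between two models of $\neg P$;*
- *(c) revising by $P>A$ never changes the comparison between a model of $\neg P$ and one of $PA$.*

*Proof.* Suppose it keeps three.

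(a) Take four distinct models and revise by $\langle\{a,a'\},\{u,u'\}\rangle$. By symmetry assume $a\le a'$ in the result, so that $a<u$ and $a<u'$. Continue with either $\langle a,u\rangle$ or $\langle a,u'\rangle$, neither of which changes the order. End with $\langle\{u,u'\},a\rangle$.

The two sequences are consistent, as shown by $a'<u'<a<u$ and $a'<u<a<u'$. Their common result must place $a$ before both $u$ and $u'$, and after one of them. This is impossible.

(b) Take five distinct models. Revise by $\langle\{a,u\},\{u',x\}\rangle$ and then by $\langle\{a',u'\},\{u,x\}\rangle$. By symmetry assume $u\le u'$ in the result, and end with $\langle x,a'\rangle$.

The sequence is consistent, as shown by $a<u'<x<a'<u$. Its last two conditionals force $u'<x<a'$, and then $u'<u$. Both $u$ and $u'$ are indifferent to the last conditional, so this contradicts (b).

(c) Consider the histories of length two where each free model has pattern $(+,0)$ or $(0,+)$. There are $2^{N-4}\ge16$ of them.

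The models other than $f_1,f_2$ start equivalent. At each revision some of them verify, some are indifferent and none falsifies, so they remain equivalent by (c). They end up before $f_1$ and $f_2$, which leaves three possible orders.

Two of the histories therefore reach the same order. They differ on a free model $w$, which gives case 2 of Lemma 3 with $u=w$. ∎

## B Leading verifications

A *tournament* on the positions $1,\dots,j$ says, for any two distinct positions, which one *precedes* the other. It need not be transitive. In the *left-to-right* tournament, $l$ precedes $i$ when $l<i$.

**Definition 4.** Given a tournament, a $+$ in a pattern is *leading* if no position preceding it holds $0$. Write $q\preceq p$ if $q$ results from $p$ by changing some leading $+$ entries of $p$, possibly none, into $0$. Let $s(p)$ be the number of patterns $q\preceq p$.

A pattern with $d$ leading entries has $s(p)=2^d$.

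**Lemma 4.** *The relation $\preceq$ is a partial order, and for each $q$ the patterns $p\succeq q$ form a chain.*

*Proof.* Let $Z(p)$ be the positions where $p$ is $0$. Then $q\preceq p$ holds exactly when the two patterns have the same $-$ entries, $Z(p)\subseteq Z(q)$, and every position of $Z(q)\setminus Z(p)$ precedes every position of $Z(p)$. This relation is reflexive, antisymmetric and transitive.

Let $q\preceq p$ and $q\preceq p'$. Positions $i\in Z(p)\setminus Z(p')$ and $l\in Z(p')\setminus Z(p)$ would precede each other. So one set contains the other, say $Z(p')\subseteq Z(p)$. Since $Z(p)\setminus Z(p')\subseteq Z(q)\setminus Z(p')$, it follows that $p\preceq p'$. ∎

The patterns thus form a forest whose roots are the maximal patterns. The subtree of $p$ has size $s(p)$. Define the *weight* of $p$ as

$$\mu(p)=\frac1{s(p)}\prod_{r\succ p}\Bigl(1-\frac1{s(r)}\Bigr).$$

The constant of Section 4 is given by

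$$\ln c=\ln2-\frac12\sum_{t\ge1}(1-2^{-t})\ln(1-2^{-t}).$$

For $0<x<1$, the power series gives $-(1-x)\ln(1-x)<x-x^2/2-x^3/6$. Summing over $x=2^{-t}$ yields $\ln c<\ln2+17/42<\ln3$. The inequality $c<3$ is used below.

**Lemma 5.** *For every tournament on $j$ positions:*

1. *the weights in a chain sum to at most one;*
2. *some random pattern $q$ has $\Pr[q\preceq p]=1/(3^j\mu(p))$ for every $p$;*
3. *$0\le-\ln\mu(p)\le 2j$ for every $p$;*
4. *the average of $-\ln\mu(p)$ over all patterns is at most $\ln c$.*

*For the left-to-right tournament, this average tends to $\ln c$ as $j\to\infty$.*

*Proof.* (1) A chain lies on a path from a root. Along this path the weights telescope, because

$$\mu(p)=\prod_{r\succ p}(1-1/s(r))-\prod_{r\succeq p}(1-1/s(r)).$$

(2) Choose a root and then successive children, each with probability proportional to its subtree size, until reaching a leaf $q$. The children of $r$ have total size $s(r)-1$. The path meets $p$ with probability

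$$\frac{s(p)}{3^{j}}\prod_{r\succ p}\frac{s(r)}{s(r)-1}=\frac1{3^j\mu(p)}.$$

(3) The size $s(p)$ is at most $2^j$. There are at most $j$ patterns $r\succ p$, each with $s(r)\ge2$. Hence $4^{-j}\le\mu(p)\le1$.

(4) Let $\varphi(s)=s\ln s-(s-1)\ln(s-1)$, with $\varphi(1)=0$. This function is increasing. Each $r$ has $s(r)-1$ strict descendants, so $\sum_p-\ln\mu(p)=\sum_p\varphi(s(p))$. The average is therefore

$$\sum_{t\ge1}\bigl(\varphi(2^t)-\varphi(2^{t-1})\bigr)\pi_t,$$

where $\pi_t$ is the fraction of patterns with $s(p)\ge2^t$.

Fix $t$ and call these patterns large. By induction, a subtree of size $s$ contains at most $s/2^t$ large patterns. If $s<2^t$, it contains none. Otherwise, $s$ and the sizes of the large children of its root are multiples of $2^t$. The latter sum to less than $s$, hence to at most $s-2^t$. Their subtrees contain at most $s/2^t-1$ large patterns, and the root adds one.

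Thus $\pi_t\le2^{-t}$, and the average is at most $\sum_{t\ge1}2^{-t-1}\varphi(2^t)$. This sum is $\ln c$, since $\sum_t t2^{-t}=2$ and

$$2^{-t}\varphi(2^t)=t2^{-t}\ln2-(1-2^{-t})\ln(1-2^{-t}).$$

In the left-to-right tournament, a pattern is large exactly when it has at least $t$ entries other than $-$ and the first $t$ of them are $+$. So $\pi_t\to2^{-t}$ as $j\to\infty$, and the average tends to $\ln c$ by dominated convergence. ∎

## C What must be remembered

**Lemma 6.** *In a system that keeps $j+1$, the histories leading to one state can be split into at most $(N+1)^{j+(n+1)j^2}$ groups with the following property. Each group has a tournament under which, for every free model, the patterns it takes in the group form a chain.*

*Proof.* First split by the number of falsifying models of each conditional. This makes at most $(N+1)^j$ groups. By case 1 of Lemma 3, the histories in a group have the same $-$ entries.

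For a group and positions $i\ne l$, let $U_{il}$ be the set of free models $w$ that have $(w_i,w_l)=(+,0)$ in some history of the group and $w_i=0$ in another. These sets can only shrink when the group is split. The aim is to make $U_{il}$ or $U_{li}$ empty.

Suppose neither is. For $w\in U_{il}$ and $u\in U_{li}$, neither model has a $-$ at $i$ or $l$. Case 2 of Lemma 3 gives at least one of:

- (A) no history of the group has $w_i=+$, $w_l=0$ and $u_l=0$;
- (B) no history of the group has $u_l=+$, $u_i=0$ and $w_i=0$.

Give each $w\in U_{il}$ a test. If (A) holds for at least half of the $u\in U_{li}$, the test is $(w_i,w_l)=(+,0)$. Otherwise (B) holds for at least half, and the test is $w_i=0$.

Enumerate $U_{il}$ and split the histories by the first test they pass, with one more part for those that pass none. There are at most $N+1$ parts.

- In a part defined by a test of the first kind, at least half of the models $u\in U_{li}$ never have $u_l=0$.
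- In a part defined by a test of the second kind, at least half never have $(u_l,u_i)=(+,0)$.
- In the last part, each $w\in U_{il}$ has lost one of the two conditions for membership.

So in every part, either $U_{li}$ is at most half as large or $U_{il}$ is empty. After at most $n+1$ rounds, one of the two sets is empty. Doing this for every pair of positions gives the stated number of groups.

In a final group, orient each pair so that $l$ precedes $i$ only if $U_{il}$ is empty. Let $p,q$ be two patterns of the same free model.

If $p_i=+$ and $q_i=0$, then position $i$ is leading in $p$: a $0$ at a preceding $l$ would put the model in $U_{il}$. If also $q_l=+$ and $p_l=0$ for some $l$, then $l$ is leading in $q$, and neither of $i,l$ can precede the other. Hence all differences go in the same direction and concern leading entries. The patterns are comparable. ∎

Hoeffding's inequality [Hoe63] is used in the following form. A sum of $M$ independent variables in $[0,b]$ exceeds its mean by at least $\eta M$ with probability at most $\exp(-2M\eta^2/b^2)$. The same holds for falling below the mean.

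**Theorem 2.** *For $2\le k\le n$, every system that keeps $k$ has at least $(3^{k-1}/c)^N e^{-o(N)}$ states as $n\to\infty$, uniformly in $k$.*

*Proof.* Let $j=k-1$, $M=N-2j$ and $\eta=N^{-1/4}$. There are $3^{jM}$ histories. The weight of a history under a tournament is the product of the weights of the patterns of its $M$ free models.

These patterns are independent in a uniformly random history. By Lemma 5(3,4) and Hoeffding's inequality, the weight is below $(ce^\eta)^{-M}$ with probability at most $\exp(-M\eta^2/(2j^2))$.

There are at most $2^{j^2}$ tournaments. So for large $n$, at least half of the histories have weight at least $(ce^\eta)^{-M}$ under every tournament.

In a group of Lemma 6, each free model ranges over a chain. By Lemma 5(1), the weights of its histories under its tournament sum to at most one. The group therefore contains at most $(ce^\eta)^M$ histories from that half.

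The number of states is thus at least

$$\frac12\Bigl(\frac{3^j}{ce^\eta}\Bigr)^{M}(N+1)^{-j-(n+1)j^2}=\Bigl(\frac{3^j}{c}\Bigr)^Ne^{-o(N)}.\qquad∎$$

## D What may be forgotten

**Definition 5.** A *sketch* of a sequence $S$ is obtained by permuting its conditionals and then replacing each model's pattern $p$ with some $q\preceq p$, under the left-to-right tournament.

A sketch is itself a sequence of conditionals, with the same set $G$ as $S$.

**Lemma 7.** *There is a procedure that turns a sequence $S'$ of length $j$ and a conditional $\delta$ into an order of at most $j+2$ classes, with the following guarantee. Whenever $S'$ is a sketch of $S$ and $S,\delta$ is consistent, this order satisfies $S,\delta$ and has first class $G(S,\delta)$.*

*Proof.* Number the conditionals as in $S'$, with $\delta$ last. Their falsifying models are known exactly. Let $R_0$ be the positions that have a falsifying model. Given $R_t$, let $G_t$ be the set of models that falsify no position in $R_t$.

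While $R_t$ is nonempty, obtain $R_{t+1}$ by removing one position:

- one that a model of $G_t$ verifies according to $S',\delta$, if there is one;
- otherwise, the least position of $R_t$.

The sets $G_t$ grow, and the last contains all models. The output is $[G_0,G_1\setminus G_0,\dots]$.

Suppose $S'$ is a sketch of $S$ and $S,\delta$ is consistent. It suffices to show that the position removed at step $t$ is verified in $S,\delta$ by a model of $G_t$, since none of these models falsifies it.

This is immediate in the first case. In the second, Lemma 1 gives a model $w\in G_t$ that verifies some $i\in R_t$ in $S,\delta$. This verification is missing from the sketch, so it is leading. Let $l$ be the least position of $R_t$. Then $w_l\ne0$ because $l\le i$, and $w_l\ne-$ because $w\in G_t$. So $w$ verifies $l$. ∎

**Lemma 8.** *For every $\eta>0$ and all sufficiently large $j$ and $N$, some set of at most $(3^je^\eta/c)^N$ sequences contains a sketch of every sequence of length $j$.*

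*Proof.* By Lemma 5, choose $L$ so that the average of $-\ln\mu$ for the left-to-right tournament on $L$ positions is at least $\ln c-\eta/3$.

A *block* is a sequence of $L$ conditionals. It is *good* if the product of the weights of its $N$ patterns is at most $(ce^{-2\eta/3})^{-N}$. By Hoeffding's inequality, the fraction of blocks that are not good is at most $\exp(-N\eta^2/(18L^2))$.

Draw a block by choosing each pattern independently as in Lemma 5(2). It *covers* another block if each of its patterns is $\preceq$ the corresponding one. It covers a given good block with probability at least

$$\rho=(ce^{-2\eta/3}/3^L)^N.$$

Among $\lceil2LN/\rho\rceil$ independent draws, none covers that block with probability at most $e^{-2LN}<3^{-LN}$. There are $3^{LN}$ blocks, so some choice of draws covers every good one. Fix such a choice.

A sequence of length $j$ begins with $\lfloor j/L\rfloor$ disjoint blocks. If one is good, move it to the front and replace it with a drawn block that covers it. The result is a sketch, and at most $\lceil2LN/\rho\rceil\,3^{(j-L)N}$ sketches arise this way.

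For large $j$, the fraction of sequences with no good block is at most $3^{-N}$. These are used as their own sketches. The total is at most

$$(2LN+1)(3^je^{2\eta/3}/c)^N+3^{(j-1)N},$$

which is within the bound for large $N$ because $c<3$. ∎

**Theorem 3.** *As $k\to\infty$ with $k\le n$, the least number of states of a system that keeps $k$ is $\bigl((1+o(1))\,3^{k-1}/c\bigr)^N$.*

*Proof.* Theorem 2 is the lower bound. For the upper bound, fix $\eta>0$ and let $j=k-1$.

While the sequence is shorter than $j$, the state is the sequence itself, with a satisfying order if one exists. This takes at most $2\cdot3^{(j-1)N}$ states.

At length $j$, the state is a sketch from Lemma 8. Its order is given by Lemma 7 with $\delta=\mathsf{true}>\mathsf{true}$.

The next conditional leads to the order given by Lemma 7, which is never changed again. This takes at most $(k+1)^N$ states.

The system keeps $k$. Since $c<3$, it has at most $4(3^je^\eta/c)^N$ states for large $k$. ∎

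## E Orders

Let $a_m$ be the number of connected preorders on $m$ elements. It is known that $a_m\sim m!/(2(\ln2)^{m+1})$ [Bar80]. Hence $a_m$ lies between two positive constant multiples of $m!/(\ln2)^m$ for all $m\ge0$, and

$$a_N=\Bigl(\frac{N}{e\ln2}\Bigr)^Ne^{o(N)}.$$

Let $\beta=1+\log_3\bigl(c/(e\ln2)\bigr)=1.419\ldots$ and $\theta(n)=n\log_32+\beta$. Then

$$\frac{3^{k-1}}{c}=3^{\,k-\theta(n)}\,\frac N{e\ln 2}.\tag{1}$$

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $n$:*

- *if $k\ge\theta(n)+\varepsilon$, no revision keeps $k$;*
- *if $k\le\theta(n)-\varepsilon$, some AGM revision keeps $k$.*

*Proof.* Keeping $k$ implies keeping fewer. In each part it suffices to take the admissible integer $k$ closest to $\theta(n)$. Then $3\le k\le n$ for large $n$.

The first part follows from Theorem 2 and (1), since more than $a_N$ states are needed.

For the second, let $j=k-1$. The *record* of a sequence shorter than $j$ is the sequence itself. The record of a sequence of length $j$ is a fixed sketch from Lemma 8, with $\eta=\varepsilon/2$.

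**Entries.** An *entry* of a consistent sequence $S$ of length between $1$ and $j$ comprises its record, a witness list for $S$, and a set $B\subseteq G(S)$ with $1\le|B|\le n$. Each record occurs in at most $(N+1)^{2n}=e^{o(N)}$ entries. By (1), there are at most $a_Ne^{-\varepsilon N/2+o(N)}$ entries.

An order is *thin* if its classes have at most $n$ models each. It *fits* an entry if it is thin and arranges the models in four consecutive parts:

1. $B$, as one class;
2. the rest of $G(S)$;
3. the listed models outside $G(S)$, one per class in list order;
4. all other models.

Fitting depends only on the entry, since the record determines $G(S)$. A fitting order satisfies $S$ by Lemma 2.

**Counting the fitting orders.** On $m\le N$ elements, at most $\binom mr m\,a_{m-r}=O(a_mN/r!)$ orders have a class of size $r$. Summing over $r>n$ gives $O(a_m2^n/n!)$. So for large $n$ at least half of the orders are thin.

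Let $g=|G(S)|$, and let $r$ listed models lie outside $G(S)$. Since $|B|+r\le2n$, the number of fitting orders is at least

$$\tfrac14\,a_{g-|B|}\,a_{N-g-r}\ \ge\ a_N\,e^{-o(N)}\Big/\binom Ng.\tag{2}$$

**Codes.** Each entry is now given a different fitting order, its *code*.

Take first the entries with $g\ge N/\sqrt n$. The patterns of models in $G(S)$ have no $-$, so these entries have at most

$$j\,2^N\,3^{jN}(2/3)^{jN/\sqrt n}$$

different records. Since $3^j=O(N)$ and $j/\sqrt n\to\infty$, there are at most $a_N4^{-N}$ such entries for large $n$. By (2), each has at least $a_N2^{-N}e^{-o(N)}$ fitting orders. Their codes can be chosen one by one without repetition.

For every other entry, $\binom Ng=e^{o(N)}$. By (2), it has more fitting orders than there are entries altogether. So the choice can be completed.

Codes are thin, and therefore have more than two classes.

**The revision.** The flat order *stands for* the empty sequence. An order $[B,\neg B]$ stands for $\mathsf{true}>B$. A code stands for its record. An order $C$ is revised by $\delta$ according to the first rule that applies, with $\min$ taken in $C$.

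1. If $C$ has at most two classes, $\delta$ is $\mathsf{true}>A$, and the first class $B$ meets $A$, return $[BA,\neg(BA)]$.
2. If $C$ stands for a sequence $S$ shorter than $j$ and $S,\delta$ is consistent, return the code of an entry of $S,\delta$. Its set $B$ is $\min(A)$ if $\delta$ is $\mathsf{true}>A$, and any single model of $G(S,\delta)$ otherwise.
3. If $C$ stands for a sequence of length $j$, apply Lemma 7 to it and $\delta$. If $\delta$ is $\mathsf{true}>A$, then move $\min(A)$ into a new first class. Return the result if it meets the requirements of Definition 2.
4. In all other cases, use natural revision.

Rules 2 and 3 need a check when $\delta$ is $\mathsf{true}>A$. Suppose $C$ stands for the record of $S$, the sequence $S,\delta$ is consistent, and rule 1 does not apply. Then $C$ is a code, because consistency would otherwise trigger rule 1.

The set $G(S)$ is an initial segment of $C$, and its intersection with $A$ is the nonempty set $G(S,\delta)$. So $\min(A)\subseteq G(S,\delta)$. Also $|\min(A)|\le n$, because $C$ is thin. Hence the entry required by rule 2 exists. Rule 3 only splits the first class, which preserves all satisfied conditionals, so its result is returned.

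Every rule meets Definition 2, so the revision is AGM.

By induction using rules 1 and 2, the following holds after any consistent sequence of $t\le j$ conditionals. There is a sequence $S$ of length at most $t$, satisfied by exactly the same orders, such that the current order satisfies $S$ and stands for its record.

One further consistent conditional is handled by rule 1, 2 or 3, and the result satisfies it together with $S$. The revision keeps $k$. ∎

The largest number a revision keeps is thus $\lfloor\theta(n)+o(1)\rfloor$. Since $\log_32$ is irrational, $\theta(n)$ is equidistributed modulo one. The largest number is therefore exactly $\lfloor\theta(n)\rfloor$ outside a set of $n$ of density zero.

**Theorem 5.** *For all sufficiently large $n$ and $1\le k\le\theta(n)-1$, some revision keeps $k$ from every order. For $n\ge2$, no AGM revision keeps two from every order.*

*Proof.* Consider the pairs made of a sequence of at most $k-1$ conditionals and a list of at most $k$ distinct models. By (1), their number is at most

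$$2\cdot3^{(k-1)N}(N+1)^k\le(c/3)^N a_N\,e^{o(N)}.$$

For large $n$ this is below $a_{N-k}=a_Ne^{-o(N)}$, because $c<3$. At least $a_{N-k}$ orders begin with any given list, one model per class. So each pair can be given its own such order as a code.

To revise $C$ by $\delta$, read the sequence coded by $C$, or the empty sequence if $C$ is not a code. Append $\delta$ and take the longest consistent suffix $S$. Return the code of the last $k-1$ conditionals of $S$, or all of them if fewer, paired with a witness list for $S$.

This order satisfies $S$ by Lemma 2 with $G'=\emptyset$. By induction, after any $t\le k$ consecutive and jointly consistent conditionals, $S$ ends with those $t$ conditionals. This proves the first claim.

For the second, choose $P$ and $A$ so that $PA$, $P\neg A$ and $\neg P$ all have models. Revise by

$$P>A,\qquad \mathsf{true}>\neg(PA),\qquad \mathsf{true}>P.$$

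The first two conditionals are consistent with each other, and so are the last two. Keeping the first two gives $\min(P)\subseteq PA$. An AGM revision by the third makes this set the first class, which violates the second. ∎
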